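\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vx}{\underline{x}}
\newcommand{\vy}{\underline{y}}
\newcommand{\bx}{\underline{\boldsymbol{x}}}
\newcommand{\by}{\underline{\boldsymbol{y}}}
\newcommand{\bz}{\underline{\boldsymbol{z}}}
\newcommand{\bw}{\underline{\boldsymbol{w}}}

\begin{document}

\title{A Short Achievability Proof for a Class of\\ Time-Varying Gaussian ISI Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Moshksar's lower bound on the capacity of a power-constrained Gaussian intersymbol interference (ISI) channel with finitely many time-varying taps. Each tap stays in a known interval. The taps are independent of the message and the noise, and their joint law is otherwise arbitrary and unknown. The code consists of independent Gaussian frames of a fixed length, separated by zeros. The decoder applies one threshold test, designed for the central taps and an enlarged noise variance. The error analysis then reduces to one second-moment calculation and the inequalities of Chebyshev and Markov. It gives a lower bound for every frame length and every input covariance that meets the power constraint. This bound implies Moshksar's theorem without its growth condition on the largest eigenvalue of the covariance. An appendix adds a standard argument showing that one deterministic code serves all admissible tap laws at once.
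\end{abstract}

\section{Introduction}

\subsection{Summary of prior art}
When the impulse response of a Gaussian ISI channel is fixed and known, the capacity is given by water-filling~\cite{HM}. Moshksar~\cite{Mok} asked how much of this capacity survives when each tap moves in an unknown way within a known interval. The main result of that paper, \cite[Theorem~1]{Mok}, is a lower bound on the capacity. Its proof, the only one we know of, occupies Sections~IV and~V and Appendices~C to~J there. It analyzes a joint-typicality decoder and needs a pointwise bound on the density of the channel output, which is an unknown mixture of Gaussian densities. The tools include explicit variance bounds for two quadratic forms, a volume estimate for typical sets, Weyl's eigenvalue inequality and a constrained quadratic minimization.

The ideas used below are classical. Threshold decoding of random codes goes back to Shannon~\cite{Sha}, and random coding for arbitrarily varying channels to Blackwell, Breiman and Thomasian~\cite{BBT}. Scoring codewords with a channel law other than the true one leads to the generalized mutual information of mismatched decoding~\cite{MKLS,SGSM}. The treatment of non-Gaussian noise or of channel uncertainty as Gaussian noise is familiar from Lapidoth~\cite{Lap}, M\'edard~\cite{Med}, and Lapidoth and Shamai~\cite{LS}. Guard intervals are a standard way to remove ISI between blocks. Appendix~A uses Ahlswede's elimination technique~\cite{Ahl}. Among related models, Huleihel, Salamatian, Merhav and M\'edard~\cite{HSMM} treat Gaussian ISI channels decoded with incorrect taps, and Sun, Koksal and Shroff~\cite{SKS} treat Gaussian vector channels whose matrix is known up to an error of bounded norm. In these two papers the true channel does not vary with time.

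\subsection{Summary of contributions}
Our contribution is a choice of code and test for which the bound of~\cite{Mok} follows from a few lines of calculation. Three features account for the saving.
\begin{enumerate}
\item The frame length stays fixed while the number of frames grows. Given the taps, the score of the transmitted codeword is a sum of independent terms. Their variances only need to be bounded, and we never compute them.
\item The test is a likelihood ratio whose mean over an independent codeword is one for \emph{every} received vector. Wrong codewords are therefore handled by Markov's inequality, with no information about the output density.
\item The noise variance in the test is enlarged to cover the energy of the tap errors. The mean score is then bounded by expanding one square (Lemma~\ref{lem:mean}).
\end{enumerate}
The outcome is Theorem~\ref{thm:main}, and the main theorem of~\cite{Mok} follows as Corollary~\ref{cor:mok}. No coding theorem and no lemma of~\cite{Mok} is assumed. The partial converse \cite[Theorem~2]{Mok} is a separate result and is not treated here.

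Section~II states the model and the results, and Section~III derives the consequences of Theorem~\ref{thm:main}. Sections~IV and~V contain the random-coding proof. Section~VI has closing remarks. Appendix~A makes the codebook independent of the tap law, a step that is not discussed in~\cite{Mok}.

\subsection{Notations}
We mostly keep the notation of~\cite{Mok}. Vectors are underlined and random quantities are bold. The base of $\log$ is $2$, and $a^+=\max\{a,0\}$. The Euclidean norm is $\|\cdot\|_2$, and the energy of a vector is its squared norm. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}$ and $\lambda_{\max}$. We write $\mathrm{N}(\underline{0},\Sigma)$ for the centred Gaussian law with covariance $\Sigma$, and $p_{\mathsf G}(\cdot\,;\Sigma)$ for its density when $\Sigma$ is invertible.

\section{System model and summary of results}
Fix an integer $k\ge1$, a power $P>0$, real centres $c_0,\dots,c_k$ and nonnegative radii $\underline r=(r_0,\dots,r_k)$. The channel is
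\begin{equation}
\boldsymbol y_t=\sum_{i=0}^k\boldsymbol h_{t,i}\boldsymbol x_{t-i}+\boldsymbol z_t,\qquad |\boldsymbol h_{t,i}-c_i|\le r_i,
\end{equation}
where the $\boldsymbol z_t$ are independent standard Gaussian variables. The tap array, the noise and the uniformly distributed message are mutually independent. Any joint law of the taps on the given intervals is admissible.

An input $\vx\in\mathbb R^n$, extended by zeros, affects $m:=n+k$ outputs. For given tap values these outputs form the vector $H\vx+\bz$, where $H$ lies in the bounded set
\begin{equation}
\mathcal H:=\big\{H\in\mathbb R^{m\times n}:\ |H_{t,j}-c_{t-j}|\le r_{t-j}\text{ if }0\le t-j\le k,\ \ H_{t,j}=0\text{ otherwise}\big\}.
\end{equation}
Let $H_c\in\mathcal H$ be the matrix with every tap at its centre. Put
\begin{equation}
r_s:=\sum_{i=0}^kr_i,\qquad f(\omega):=\sum_{l=0}^kc_le^{\sqrt{-1}\,l\omega},\qquad \alpha:=\min_\omega|f(\omega)|,\qquad \beta:=\max_\omega|f(\omega)|.
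\end{equation}

In a code of length $\tau$, every codeword must have energy at most $\tau P$, and the decoder observes $\tau+k$ outputs. A rate $R\geq0$ is achievable if there are codes, one for each length, whose rates tend to $R$ and whose average error probabilities tend to zero uniformly over the admissible tap laws. The capacity $C^*$ is the supremum of the achievable rates. These requirements are at least as strict as those of~\cite{Mok}, where the energy is constrained only on average, so our lower bounds apply to the capacity defined there.

\begin{thm}\label{thm:main}
Let $n\ge1$ and let $\Sigma$ be an $n\times n$ positive semidefinite matrix with $\tr(\Sigma)\le nP$. Put
\begin{equation}\label{eq:par}
p:=\frac{\tr(\Sigma)}{m},\qquad N:=1+r_s^2p,\qquad \phi:=r_s(r_s+2\beta)p.
\end{equation}
Then
\begin{equation}\label{eq:main}
C^*\ge R_\Sigma:=\frac1{2m}\log\det\Big(I_m+\frac1NH_c\Sigma H_c^T\Big)-\frac{\min\{1,\phi\}}{2\ln2}.
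\end{equation}
\end{thm}
\begin{proof}
See Sections~IV and~V for the random code, and Appendix~A for the choice of one code for all tap laws.
\end{proof}

For a sequence of $n\times n$ covariance matrices $\Sigma_n$, the bound of~\cite{Mok} is expressed through
\begin{gather}
\phi_{1,n}:=\frac{r_s(r_s+2\beta)\lambda_{\max}(\Sigma_n)}{1+\alpha^2\lambda_{\min}(\Sigma_n)},\qquad
\phi_{2,n}:=r_s(r_s+2\beta)\frac{\tr(\Sigma_n)}m,\\
\phi_{3,n}:=\frac1{1+r_s(r_s+2\beta)\lambda_{\max}(\Sigma_n)}.
\end{gather}

\begin{coro}[Theorem~1 of~\cite{Mok}]\label{cor:mok}
Let $\Sigma_n$ be positive semidefinite with $\tr(\Sigma_n)\le nP$ and $\phi_{1,n}<1$ for all $n$. Then
\begin{equation}\label{eq:mok}
C^*\ge\liminf_{n\to\infty}\bigg(\frac1{2n}\log\det(I_n+H_c^TH_c\Sigma_n)-\log\Big(1+(k+1)\|\underline r\|_2^2\frac{\tr(\Sigma_n)}{m+n}\Big)-\delta_n\bigg),
\end{equation}
where
\begin{equation}
\delta_n:=-\frac12\log(1-\phi_{1,n})+\frac{1-(1-\phi_{2,n})^+\phi_{3,n}}{2\ln2}.
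\end{equation}
The same inequality holds with $\limsup$ in place of $\liminf$.
\end{coro}
\begin{proof}
See Section~III.
\end{proof}
The statement in~\cite{Mok} is the one with $\liminf$. It also assumes that $\Sigma_n$ is positive definite and that $\lambda_{\max}(\Sigma_n)/n\to0$. We need neither assumption.

\section{Exploring the lower bound in Theorem 1}
Let $D:=\log\det(I_m+H_c\Sigma H_c^T)=\log\det(I_n+H_c^TH_c\Sigma)$. Since $1+\lambda/N\ge(1+\lambda)/N$, the first term of $R_\Sigma$ is at least $\frac D{2m}-\frac12\log N$. Also $D\ln2\le\tr(H_c\Sigma H_c^T)\le\beta^2nP$, by $\ln(1+\lambda)\le\lambda$ and the first bound in~(\ref{eq:norms}) below. As $\frac1{2n}-\frac1{2m}=\frac{k}{2nm}$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:loose}
C^*\ge\frac D{2n}-\frac12\log N-\frac{\min\{1,\phi\}}{2\ln2}-\frac{k\beta^2P}{2m\ln2}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:mok}]
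Take $\Sigma=\Sigma_n$, so that $\phi=\phi_{2,n}$. From $r_s^2\le(k+1)\|\underline r\|_2^2$ and $2m\ge m+n$ we get
\[
\sqrt N\le1+r_s^2\frac{\tr(\Sigma_n)}{2m}\le1+(k+1)\|\underline r\|_2^2\frac{\tr(\Sigma_n)}{m+n}.
\]
From $0\le\phi_{1,n}<1$ and $\phi_{3,n}\le1$ we get $(2\ln2)\,\delta_n\ge1-(1-\phi)^+=\min\{1,\phi\}$. Insert both estimates in~(\ref{eq:loose}) and let $n\to\infty$.
\end{proof}

The same inequality bounds the loss relative to the capacity $C_0^*$ of the channel with all radii zero.

\begin{coro}\label{cor:loss}
For all centres, radii and $P>0$,
\begin{equation}\label{eq:loss}
C_0^*-C^*\le\frac12\log(1+r_s^2P)+\frac{\min\{1,r_s(r_s+2\beta)P\}}{2\ln2}.
\end{equation}
\end{coro}
\begin{proof}
By Fano's inequality, and because the Gaussian law maximizes entropy for a given covariance, $C_0^*\le\liminf_n\max_\Sigma\frac D{2n}$. Here the maximum is over covariance matrices with $\tr(\Sigma)\le nP$. Apply~(\ref{eq:loose}) to the maximizers and use $p\le P$.
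\end{proof}
The saturation power $P_{sat}$ of~\cite{Mok} is at most $2/((k+1)\|\underline r\|_2^2)$. Hence $P\le P_{sat}$ implies $r_s^2P\le2$, and the loss is then at most $\frac12\log3+\frac1{2\ln2}<1.52$ bits per channel use. The corresponding bound in \cite[Corollary~2]{Mok} is at least $1+\frac1{2\ln2}>1.72$.

\section{The decoder structure}
From now on $n$ and $\Sigma$ are fixed. There is nothing to prove if $R_\Sigma\le0$, so let $0<R<R_\Sigma$ and put $\varepsilon:=(R_\Sigma-R)/2$.

A codeword has $L$ frames, each made of $n$ symbols followed by $k$ zeros. The zeros prevent interference between frames. For given tap values, frame $\ell$ thus passes through its own matrix $H_\ell\in\mathcal H$ and receives its own noise $\bz_\ell\sim\mathrm N(\underline0,I_m)$. There are $M:=\lceil2^{LmR}\rceil$ messages. Draw all the vectors $\bx_{j,\ell}$, for $1\le j\le M$ and $1\le\ell\le L$, independently from $\mathrm N(\underline0,\Sigma)$. To send message $j$, the encoder places $\bx_{j,\ell}$ in frame $\ell$. If the total energy would exceed $LmP$, it sends zeros instead.

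The decoder acts as if the channel matrix were $H_c$ and the noise variance were $N$. With $\Omega:=NI_m+H_c\Sigma H_c^T$, it gives a frame the score
\begin{equation}\label{eq:score}
s(\vx,\vy):=\log\frac{p_{\mathsf G}(\vy-H_c\vx;NI_m)}{p_{\mathsf G}(\vy;\Omega)}
=\frac12\log\det\frac\Omega N+\frac1{2\ln2}\Big(\vy^T\Omega^{-1}\vy-\frac{\|\vy-H_c\vx\|_2^2}N\Big).
\end{equation}
On receiving $\by_1,\dots,\by_L$, it outputs the message $j$ for which
\begin{equation}\label{eq:test}
\boldsymbol S_j:=\sum_{\ell=1}^Ls(\bx_{j,\ell},\by_\ell)>Lm(R+\varepsilon).
\end{equation}
It declares an error unless there is exactly one such $j$.

\section{Error analysis}
\begin{proposition}\label{prop:random}
The error probability of this scheme, averaged over the random codebook, tends to zero as $L\to\infty$, uniformly over $H_1,\dots,H_L\in\mathcal H$.
\end{proposition}
To prove this, fix $H_1,\dots,H_L$. By symmetry we may assume that the message is $1$. Define $\by_\ell:=H_\ell\bx_{1,\ell}+\bz_\ell$ and compute the scores from these vectors. They are the actual outputs whenever codeword $1$ meets the energy limit. An error therefore requires one of two events.
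\begin{itemize}
\item Type I: codeword $1$ has energy above $LmP$ or fails the test~(\ref{eq:test}).
\item Type II: some codeword $j\ne1$ passes the test.
\end{itemize}

\subsection{The probability of the type I error}
For $H\in\mathcal H$, write $E:=H-H_c$. Every $\vx\in\mathbb R^n$ satisfies
\begin{equation}\label{eq:norms}
\|H_c\vx\|_2\le\beta\|\vx\|_2,\qquad\|E\vx\|_2\le r_s\|\vx\|_2.
\end{equation}
The first bound follows from Parseval's identity, since $H_c\vx$ is the convolution of $(c_0,\dots,c_k)$ with $\vx$. The second is the triangle inequality: the $i$th diagonal of $E$ shifts $\vx$ by $i$ places and multiplies its entries by numbers of size at most $r_i$.

\begin{lem}\label{lem:mean}
Let $H\in\mathcal H$ and $\by=H\bx+\bz$, where $\bx\sim\mathrm N(\underline0,\Sigma)$ and $\bz\sim\mathrm N(\underline0,I_m)$ are independent. Then $\EE[s(\bx,\by)]\ge mR_\Sigma$.
\end{lem}
\begin{proof}
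Since $\EE\|\bx\|_2^2=mp$, the choice of $N$ gives
\[
\EE\|\by-H_c\bx\|_2^2=\EE\|E\bx\|_2^2+m\le r_s^2mp+m=mN.
\]
Next write $\by=\bw+E\bx$, where $\bw:=H_c\bx+\bz$ has covariance $\Omega-r_s^2pI_m$. Then
\begin{align*}
\EE[\by^T\Omega^{-1}\by]
&\stackrel{(a)}{\ge}\EE[\bw^T\Omega^{-1}\bw]+2\,\EE[\bw^T\Omega^{-1}E\bx]\\
&\stackrel{(b)}{=}m-r_s^2p\,\tr(\Omega^{-1})+2\,\EE[(H_c\bx)^T\Omega^{-1}E\bx]\\
&\stackrel{(c)}{\ge}m-r_s^2mp-2\beta r_smp=m(1-\phi).
\end{align*}
Step $(a)$ drops the nonnegative term $(E\bx)^T\Omega^{-1}E\bx$. Step $(b)$ uses the covariance of $\bw$ and the independence of $\bx$ and $\bz$. Step $(c)$ uses~(\ref{eq:norms}) and the fact that the eigenvalues of $\Omega^{-1}$ lie in $(0,1]$. The left side is also nonnegative, so it is at least $m(1-\phi)^+$. By~(\ref{eq:score}),
\[
\EE[s(\bx,\by)]\ge\frac12\log\det\frac\Omega N+\frac{m(1-\phi)^+-m}{2\ln2}=mR_\Sigma.\qedhere
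\]
\end{proof}

Both $\|\bx\|_2^2$ and $s(\bx,H\bx+\bz)$ are quadratic polynomials in the fixed Gaussian vector $(\bx,\bz)$, with coefficients bounded over $H\in\mathcal H$. Their variances are therefore at most some finite $V$ that depends on neither $H$ nor $L$.

The energy of codeword $1$ is a sum of $L$ independent terms, each of mean at most $nP=mP-kP$. The score $\boldsymbol S_1$ is a sum of $L$ independent terms, each of mean at least $m(R+2\varepsilon)$ by Lemma~\ref{lem:mean}. Chebyshev's inequality gives
\begin{equation}\label{eq:one}
\Pr(\text{type I})\le\frac V{Lk^2P^2}+\frac V{Lm^2\varepsilon^2}.
\end{equation}

\subsection{The probability of the type II error}
For $\bx$ and $\bz$ as in Lemma~\ref{lem:mean}, the function $\vy\mapsto\EE[p_{\mathsf G}(\vy-H_c\bx;NI_m)]$ is the density of $H_c\bx+\sqrt N\bz$, which is $p_{\mathsf G}(\vy;\Omega)$. Hence
\begin{equation}\label{eq:unit}
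\EE\big[2^{s(\bx,\vy)}\big]=1\qquad\text{for every }\vy\in\mathbb R^m.
\end{equation}
For $j\ne1$, the frames of codeword $j$ are independent of each other and of $\by_1,\dots,\by_L$. So $\EE[2^{\boldsymbol S_j}]=1$, and Markov's inequality with the union bound gives
\begin{equation}\label{eq:two}
\Pr(\text{type II})\le(M-1)2^{-Lm(R+\varepsilon)}\le2^{-Lm\varepsilon}.
\end{equation}
The bounds~(\ref{eq:one}) and~(\ref{eq:two}) tend to zero and do not depend on $H_1,\dots,H_L$. This proves Proposition~\ref{prop:random}.\hfill$\square$

\medskip
Averaging over the taps shows that the same error bound holds under every admissible law. Lengths that are not multiples of $m$ are reached by appending fewer than $m$ zeros. Thus random coding achieves every positive rate below $R_\Sigma$, which is the sense in which achievability is established in~\cite{Mok}. Appendix~A turns the random code into one deterministic code for all laws, as our definition of $C^*$ requires.

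\section{Summary and concluding remarks}
The lower bound of~\cite{Mok} rests on two facts about the score~(\ref{eq:score}). Its mean is at least $mR_\Sigma$ for a transmitted frame, and its exponential has mean one for an independent frame. The first fact uses the tap intervals only through $\|E\vx\|_2\le r_s\|\vx\|_2$. The second does not involve the true channel at all, and it takes the place of the volume, determinant and minimization estimates in \cite[Lemmas~2--4]{Mok}. The condition $\lambda_{\max}(\Sigma_n)/n\to0$ is used in~\cite{Mok} to obtain concentration within one long Gaussian vector. Independent frames make it unnecessary.

Our code and decoder differ from those of~\cite{Mok}. The argument proves the capacity bound of that paper and makes no statement about its joint-typicality decoder. We do not claim that~(\ref{eq:main}) is tight when some radius is positive.

\section*{Appendix A; One code for all tap laws}
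We follow Ahlswede~\cite{Ahl}: a short list of codebooks is good on average for all tap values, and a short prefix tells the receiver which codebook is in use. For $h=(H_1,\dots,H_L)\in\mathcal H^L$, let $e(\mathcal C,h)$ be the average error probability of the scheme in Section~IV with codebook $\mathcal C$. By Proposition~\ref{prop:random}, its mean over $\mathcal C$ is at most some $\eta_L\to0$ that does not depend on $h$.

\emph{A short list.} Restricting each tap to a grid of spacing $1/L$ in its interval gives a subset of $\mathcal H^L$ with at most $(2r_sL+1)^{(k+1)nL}=\exp(O(L\log L))$ points. Draw $L^2$ independent codebooks. Hoeffding's inequality~\cite{Hoe} says that the average of $q$ independent $[0,1]$-valued variables exceeds its mean by $u>0$ or more with probability at most $\exp(-2qu^2)$. Take $q=L^2$ and $u=L^{-1/4}$, which gives $\exp(-2L^{3/2})$. By the union bound, for large $L$ there are codebooks $\mathcal C_1,\dots,\mathcal C_{L^2}$ with
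\begin{equation}\label{eq:list}
\frac1{L^2}\sum_{a=1}^{L^2}e(\mathcal C_a,h)\le\eta_L+L^{-1/4}
\end{equation}
at every grid point $h$.

Every transmitted word has energy at most $LmP$. By the argument for~(\ref{eq:norms}), rounding an arbitrary $h$ to the grid moves the noiseless output by a distance of at most $d:=(k+1)\sqrt{mP/L}$. Two Gaussian laws with identity covariance whose means are within distance $d$ differ by at most $d/2$ on any event, by Pinsker's inequality. So the left side of~(\ref{eq:list}) tends to zero uniformly on all of $\mathcal H^L$.

\emph{A short prefix.} Some index $i$ has $g:=|c_i|-r_i>0$. Otherwise $\mathcal H$ would contain the zero matrix, for which the output is independent of the message, and this would contradict Proposition~\ref{prop:random} because $R>0$. Tap $i$ thus always has the sign of $c_i$ and size at least $g$.

Let the message now be a pair $(a,j)$ with $1\le a\le L^2$ and $1\le j\le M$. First send $a$ using $b:=\lceil2\log L\rceil$ bits. Each bit is a pulse $\pm L^{1/4}$ followed by $k+\lceil\sqrt L/P\rceil$ zeros. This prefix meets the power constraint and has length $o(L)$. Its pulses interfere neither with each other nor with what follows. The receiver reads each bit from the sign of the output $i$ slots after the pulse. By Chebyshev's inequality, it misreads $a$ with probability at most $b/(g^2\sqrt L)$. After the prefix, send $j$ using $\mathcal C_a$.

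This code is deterministic and does not depend on the tap law. For any tap values, its average error probability is at most $b/(g^2\sqrt L)$ plus the left side of~(\ref{eq:list}), so it tends to zero uniformly. The code has $L^2M$ messages and length $Lm+o(L)$, so its rate tends to $R$. The ratio of consecutive lengths tends to one, and appending zeros covers the lengths in between at the same limiting rate. Hence every $R\in(0,R_\Sigma)$ is achievable, and Theorem~\ref{thm:main} follows.\hfill$\square$

\end{document}
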